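# Decoy Input Perturbation: A Composition Theorem for Noise That Is Drawn Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input perturbation randomizes the training data once and leaves the training algorithm unchanged. Kang et al. proposed that this protects all gradients, as well as the model, with the accuracy of central differential privacy. Their analysis composes over $T$ iterations as if the noise were fresh each time. We show that Gaussian input noise does not compose in this way: protecting $T$ steps of logistic regression on $n$ records requires a standard deviation of at least $n^{-1/(2T-2)}/(30T)$.

Our main result is that a different input perturbation does obey the composition law of fresh noise. After weighted random decoy records are added once, any $T$ adaptively chosen gradients can be released *exactly* with $(\epsilon,\delta)$-differential privacy. The gradient error is $\widetilde O(\sqrt{RdT}/(n\epsilon))$, uniformly over the $d$-dimensional parameter ball of radius $R$. The dependence on $d,T,n,\epsilon$ is optimal up to logarithms, even among central mechanisms. The result covers logistic regression and, after an arbitrarily fine smoothing, every smooth margin loss. For logistic regression we also obtain error of order $1/n$, with polynomial dependence on the other parameters, by replacing a few records with unweighted random ones.

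**Keywords:** differential privacy, input perturbation, adaptive composition, empirical risk minimization

## 1 INTRODUCTION

Models trained on personal data can disclose that data, and so can the gradients exchanged during training. Differential privacy (DP) [2] limits this disclosure. In empirical risk minimization (ERM) it is usually enforced by the learner, which perturbs the output, the objective or each gradient [3–7].

*Input perturbation* moves the randomization to the data owners. Kang et al. [1] set an ambitious goal for it. Noise added once to the records should protect the gradients and the model together, should not depend on the optimizer, and should cost no more accuracy than central methods. They add Gaussian noise of variance about $T\log(1/\delta)/(n\epsilon)^2$, run $T$ steps of gradient descent, and apply the moments accountant [6] to the gradients.

The accountant needs randomness that remains after conditioning on earlier steps. Here every gradient contains the same noise, so an observer can combine gradients to cancel it. The later query points also depend on that noise. This leaves the central question open:

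*Can noise placed in the data once protect $T$ exact, adaptively chosen gradients as cheaply as fresh noise does?*

For linear models we show that it can, provided the noise has a different form.

### Contributions

**Gaussian Input Noise Does Not Compose.** The iterates of gradient descent reveal a statistic that behaves like a moment of order $2T-2$ of the perturbed data. When $T\approx\log n$, the noise must have size $\Omega(1/\log n)$ rather than about $1/n$ (Theorem 1).

**A Square-Root Composition Law for Reused Noise.** Weighted decoy records protect every algorithm that makes $T$ full-gradient queries, with error $\widetilde O(\sqrt{RdT}/(n\epsilon))$ (Theorem 2). The queries may be adversarial, and privacy needs no convexity or step-size condition. The law is optimal up to logarithms and the factor $\sqrt R$ (Theorem 5).

**A Version Without Weights.** It also suffices for each user to replace her record by a random one with small probability (Theorem 3). The proof uses a moments accountant for reused, nonlinear noise.

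**Central Accuracy Under the Polyak–Łojasiewicz Condition.** Ordinary projected gradient descent on the perturbed data has excess risk $\widetilde O(d/(n\epsilon)^2)$, the rate sought in [1], with every iterate public (Theorem 4).

**Table 1.** Excess empirical risk for smooth, strongly convex linear models. Logarithms, the radius and curvature constants are suppressed.

| Method | Noise is drawn | What may be released | Excess risk |
|---|---|---|---|
| Gradient perturbation [5, 7] | at every step | all iterates | $d/(n\epsilon)^2$ |
| Objective perturbation [4] | once | the exact minimizer | $d/(n\epsilon)^2$ |
| Objective perturbation [9] | once | one late iterate of gradient descent | $d/(n\epsilon)^2$ |
| Input perturbation [8] | once, by users | the minimizer of a quadratic loss | as in [4] |
| **Algorithm 1** | once, by users | any $T$ adaptive gradients | $d/(n\epsilon)^2$ |
| **Algorithm 2** (logistic loss) | once, by users | any $T$ adaptive gradients | $(d+\epsilon^{-2})^2/n^2$ |

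Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the attack and the algorithms, Section 5 their guarantees, and Section 6 the lower bound. All proofs are in the Appendix.

## 2 RELATED WORK

Objective perturbation [3, 4] adds one random linear term and protects the exact minimizer. Watkins and Arora [9] recently extended this to a single, sufficiently late iterate of gradient descent on strongly convex generalized linear models. A linear term cannot protect the trajectory, because it cancels in the difference of two gradients.

Fukuchi, Tran and Sakuma [8] obtained central privacy from input perturbation for quadratic losses, by reduction to objective perturbation. Locally private records protect every later computation (see [11] for recent work), but at a constant local privacy level their error is of order at least $n^{-1/2}$ [10].

Functional perturbation [12, 13] publishes an entire noisy function and so allows unlimited queries. Theorem 5 shows that for logistic regression any such release must pay a factor exponential in $R$. We avoid this cost by keeping the perturbed data hidden and limiting the number of queries.

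Hiding a record among random ones is the idea of the privacy blanket [14]. Deriving privacy of exact answers from randomness in the data is the idea of noiseless privacy [15]. Our task is to make these ideas quantitative for adaptive real-valued queries in high dimension.

Several tools are borrowed. Translation invariance was used to bound exponential sums in one variable by Borwein and Erdélyi [16]; see [17] for the Gaussian measure. Lemma 4 adapts this idea to sigmoid sums in any dimension. We also use a rational Bernstein inequality [18], the reduction of sigmoids on integer inputs to polynomials [19], and the small-ball method [24]. Our lower bound uses the Hadamard attack of [23].

## 3 PRELIMINARIES

### 3.1 Notations and Basic Definitions

Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, and $C,c$ denote positive absolute constants. The notation $\widetilde O$ hides logarithmic factors in all parameters, including $1/\delta$. The parameter set is $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le R\}$ with $R\ge1$.

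A label in $\{\pm1\}$ is multiplied into its feature vector. Records are stored in fixed point:
$$\mathcal X=\{x\in Q^{-1}\mathbb Z^d:\|x\|\le1\},\qquad Q\in\mathbb N,\quad Q\ge32T\sqrt d .$$
Rounding toward zero moves a record by at most $\sqrt d/Q$, and $Q$ enters our bounds only through its logarithm. Queries and answers are exact real vectors.

For a loss $\psi$ and a public differentiable regularizer $\Omega$, the objective is
$$L(\theta)=\frac1n\sum_{i=1}^n\psi(\langle\theta,x_i\rangle)+\Omega(\theta).$$

**Definition 1 (Differential privacy [2]).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in U]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in U]+\delta$ for all events $U$ and all datasets $D,D'$ that differ in one record.

**Definition 2 ($T$-query privacy).** An input perturbation replaces $L$, once, by a random objective $\hat L$. An *analyst* chooses $\theta_1,\dots,\theta_T\in\Theta$ and receives the exact gradients $\nabla\hat L(\theta_t)$. Each query is a measurable function of the analyst's coins and the earlier answers. The perturbation is *$T$-query $(\epsilon,\delta)$-private* if every analyst's view is $(\epsilon,\delta)$-DP. Its *error* is
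$$\eta=\sup_{\theta\in\Theta}\|\nabla\hat L(\theta)-\nabla L(\theta)\|.$$

The definition covers momentum, adaptive step sizes, restarts, and training with several regularizers, within a total of $T$ gradients.

### 3.2 Loss Functions

Let $\ell(r)=\log(1+e^{-r})$ be the logistic loss and $s_M(r)=1/(1+e^{Mr})$, so that $\ell'=-s_1$.

**Definition 3.** For $M\ge1$, a loss $\psi$ is *$(M,\Delta)$-admissible* if there is a real function $\rho$ with
$$\psi'(r)=-\int s_M(r+b)\rho(b)\,db\quad(|r|\le R),\qquad \int\rho(b)^2e^{|b|/R}\,db\le\Delta^2 .$$

The logistic loss is $(2,1)$-admissible, with $\rho(b)=1/(\pi\cosh b)$. Indeed $\int\rho^2e^{|b|}\le2/\pi$, and substituting $y=e^b$ gives
$$\int s_2(r+b)\rho(b)\,db=\frac2\pi\int_0^\infty\frac{dy}{(1+y^2)(1+e^{2r}y^2)}=\frac1{1+e^r}.$$
Section 5.3 treats general smooth losses.

## 4 DIFFERENTIALLY PRIVATE ERM WITH DECOY RECORDS

We first show why the Gaussian method of [1] cannot protect gradients. Its notation allows the noise to be independent across records or shared by them, and we cover both readings.

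**Theorem 1.** *Let $d=1$, $T\ge2$ and $\tilde x_i=x_i+\sigma z_i$, where the $z_i$ are standard Gaussians, either independent or all equal. Run gradient descent from $\theta_0=0$ with step $\alpha\in(0,1/2]$ on*
$$\hat L(\theta)=\frac1n\sum_i\ell(\theta\tilde x_i)+\frac\mu2\theta^2,\qquad 0\le\mu\le1 .$$
*If $0<\sigma\le n^{-1/(2T-2)}/(30T)$, then a test based on $\theta_1,\dots,\theta_T$ distinguishes two adjacent datasets with both error probabilities at most $0.02$.*

The test forms a combination of gradients that nearly vanishes around every record except the target. Small noise leaves most of the data space empty, which makes this possible. Our remedy is to scatter a few random records widely.

We use the usual format of regression software: an *entry* $(w,x,b)$ has a weight $w$ and an offset $b$, and contributes $\frac wn\ell(\langle\theta,x\rangle+b)$ to the objective. Let $\nu$ be the law of a standard Gaussian vector rounded to the nearest point of $Q^{-1}\mathbb Z^d$. For sufficiently large absolute constants $C_0,C_1$, put
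$$B=100R\log(2T),\qquad m=\Big\lceil C_0MBdT^3\log\frac{MBQ}{\delta}\Big\rceil,\qquad \tau^2=\frac{C_1\Delta^2BT\log(4/\delta)}{m\epsilon^2}.\tag{1}$$

> **Algorithm 1: Weighted decoys** (any $(M,\Delta)$-admissible loss)
>
> 1. For $j=1,\dots,m$, independently draw $z_j\sim\nu$, $b_j\sim\mathrm{Unif}[-B,B]$ and $w_j\sim\mathcal N(0,\tau^2)$.
> 2. Append the entries $(w_j/M,\,Mz_j,\,Mb_j)$ to the dataset.

The decoys do not depend on the data, so the users can divide their generation among themselves. The second algorithm keeps one unweighted entry per user.

> **Algorithm 2: Random replacement** (logistic loss; $M=2$, $\Delta=1$)
>
> 1. Publish independent samples $z_1,\dots,z_m\sim\nu$.
> 2. Independently, each user $i$ submits $(1,x_i,0)$ with probability $1-p$. Otherwise she draws $j$ uniformly from $\{1,\dots,m\}$ and $b\sim\mathrm{Unif}(-2B,2B)$, and submits $(1,2z_j,2b)$.

In both cases the data center stores the result and computes exact gradients. It uses no randomness.

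## 5 THEORETICAL ANALYSIS OF DECOY INPUT PERTURBATION

### 5.1 Differential Privacy

**Theorem 2.** *For every $(M,\Delta)$-admissible loss, Algorithm 1 is $T$-query $(\epsilon,\delta)$-private, even if all $(z_j,b_j)$ are public. Its error satisfies*
$$\mathbb E\,\eta^2\le C\,\frac{\Delta^2\,B\,d\,T\,\log m\,\log(4/\delta)}{n^2\epsilon^2}=\widetilde O\!\left(\frac{\Delta^2RdT}{n^2\epsilon^2}\right).$$
*If $\tau\sqrt{2\log(mn)}$ is added to each $w_j$, privacy is unchanged and all weights are positive with probability at least $1-1/n$. The error bound then holds with $m\log(mn)$ in place of $d\log m$.*

Positive weights preserve convexity. For logistic regression they cost a factor $\widetilde O(RT^3)$ in squared error and keep the linear dependence on $d$.

**Theorem 3.** *For a sufficiently large absolute constant $C_2$, suppose that*
$$p=\frac{C_2}{n}\left(B^4T^9\,d\log^2\frac{BQ}\delta+B^7T^{19}\,\frac{\log(4/\delta)}{\epsilon^2}\right)\le1 .$$
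*Then Algorithm 2 is $T$-query $(\epsilon,\delta)$-private and $\mathbb E\,\eta^2\le Cp^2$.*

We have not optimized the powers of $B$ and $T$ in Theorem 3.

Both theorems rest on two lemmas. The first says that, on any $T$ queries, a small change in the decoy weights exactly imitates a change of one record. Call $z$ *typical* for $q=(\theta_1,\dots,\theta_T)$ if $\|z\|_\infty\le Q$ and $\max_t|\langle\theta_t,z\rangle|\le B/4$. For $x,x'\in\mathcal X$ write
$$S(\theta)=\psi'(\langle\theta,x'\rangle)x'-\psi'(\langle\theta,x\rangle)x .\tag{2}$$

**Lemma 1 (Imitation).** *Draw $(z_j,b_j)_{j\le m}$ as in Algorithm 1. With probability at least $1-\delta/4$, the following holds for all $q\in\Theta^T$ and all $x,x'\in\mathcal X$. There is $u\in\mathbb R^m$, supported on the indices with $z_j$ typical for $q$, such that*
$$S(\theta_t)=\sum_ju_j\,s_M(\langle\theta_t,z_j\rangle+b_j)\,z_j\quad(t\le T),\qquad\|u\|^2\le\frac{C\Delta^2BT}m .$$

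There are $dT$ scalar equations here, and they become arbitrarily ill-conditioned as queries approach each other. Nevertheless, the bound on $m\|u\|^2$ depends on neither the dimension nor the spacing of the queries.

The second lemma turns such statements about fixed queries into privacy against adaptive ones. It never conditions on earlier answers.

**Lemma 2 (Accountant for reused noise).** *Let $\xi$ be a random vector with density $\pi$. Let $A(\theta,\xi)$ and $S(\theta)$ be measurable, and continuous in $\theta$. Put*
$$\lambda=\frac{2\log(4/\delta)}\epsilon,\qquad K=\frac{\epsilon^2}{4\log(4/\delta)} .$$
*Let $\mathcal G$ be a Borel set with $\mathbb P[\xi\in\mathcal G]\ge1-\gamma$. Suppose that for every $q\in\Theta^T$ there are maps $\Phi^q_h$, $-\lambda\le h\le1$, each injective and $C^1$ on a neighborhood of $\mathcal G$, with $\Phi_0^q=\mathrm{id}$, such that for all $\xi\in\mathcal G$:*

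1. *$A(\theta_t,\Phi_h^q\xi)+hS(\theta_t)=A(\theta_t,\xi)$ for all $t$ and $h$.*
2. *The ratio $J_h^q(\xi)=\pi(\Phi^q_h\xi)\,|\det D\Phi^q_h(\xi)|/\pi(\xi)$ is positive, and $h\mapsto\log J^q_h(\xi)+Kh^2/2$ is convex.*

*Then any analyst's views $Y_0$ and $Y_1$ of the oracles $A(\cdot,\xi)$ and $A(\cdot,\xi)+S$ satisfy, for all events $U$,*
$$\mathbb P[Y_0\in U]\le e^\epsilon\,\mathbb P[Y_1\in U]+\gamma+\delta/4 .$$

### 5.2 Excess Empirical Risk Bound

Let $L$ be $\beta$-smooth on $\Theta$, with minimum $L^*$ there. We use the constrained Polyak–Łojasiewicz condition of [22]: for some $0<\mu\le\beta$ and all $\theta\in\Theta$,
$$\min_{v:\ \theta+v\in\Theta}\big\{\langle\nabla L(\theta),v\rangle+2\beta\|v\|^2\big\}\le-\frac\mu{4\beta}\big(L(\theta)-L^*\big).\tag{3}$$
When the constraint is inactive, this is $\|\nabla L\|^2\ge2\mu(L-L^*)$. Every $\mu$-strongly convex $L$ satisfies (3): take $v=\frac\mu{4\beta}(\theta^*-\theta)$, where $\theta^*$ is the minimizer.

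**Theorem 4.** *Assume (3) and let $T=\lceil8(\beta/\mu)\log n\rceil$. Projected gradient descent on $\hat L$ with step $1/(2\beta)$ satisfies*
$$\mathbb E\,L(\theta_T)-L^*\le\frac{L(\theta_0)-L^*}{n^2}+\frac{3\,\mathbb E\,\eta^2}\mu .$$
*With Algorithm 1 the last term is $\widetilde O\big(\Delta^2R\beta d/(\mu^2n^2\epsilon^2)\big)$, and the whole trajectory is $(\epsilon,\delta)$-DP.*

**Remark 1.** Each user may first add Gaussian noise to her record, as in [1], and map the result back into $\mathcal X$. Conditioning on the resulting records shows that our privacy guarantees persist. Any protection against the data center comes from this extra step. It must be weak if the error is to remain of order $1/n$ [10].

### 5.3 More General Losses

The parameter $M$ affects the number of decoys linearly, but the error only logarithmically. This lets us treat any smooth margin loss, convex or not.

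**Corollary 1.** *Suppose that $|\psi_0'|\le G$ and $\psi_0'$ is $\beta_0$-Lipschitz on $[-R,R]$. For every $M\ge1$ there is an $(M,\Delta)$-admissible $\psi$ with*
$$\Delta^2=e^2(2R\beta_0^2+G^2),\qquad\sup_{[-R,R]}|\psi'-\psi_0'|\le2\max(\beta_0,G)/M .$$
*Algorithm 1, run with $\psi$ and $M=n$, is $T$-query $(\epsilon,\delta)$-private. Relative to the objective with loss $\psi_0$, it has $\mathbb E\,\eta^2=\widetilde O(\Delta^2RdT/(n\epsilon)^2)$.*

## 6 OPTIMALITY

The next bound applies to every central mechanism, including those that draw fresh noise and see all queries in advance.

**Theorem 5.** *Let $k\ge1$, $T=(k+2)2^k$, $R\ge20k$, $d\ge2k+2$, $n\ge d2^k/\epsilon$ and $\delta\le\epsilon/100$. Let $Q$ be a multiple of $2\lceil\sqrt k\rceil$. For the logistic loss there are fixed $\theta_1,\dots,\theta_T\in\Theta$ such that any $(\epsilon,\delta)$-DP estimates $\hat g_1,\dots,\hat g_T$ satisfy, on some dataset,*
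$$\max_t\mathbb E\|\hat g_t-\nabla L(\theta_t)\|^2\ge\frac{c\,dT}{k^3n^2\epsilon^2}.$$

For $R=20k=O(\log T)$, this matches Theorem 2 up to logarithms.

The theorem also separates input perturbation from private data release. Take $k=\lfloor R/20\rfloor$, with $d$ and $n$ as above. A published DP dataset or objective answers all these queries at once, so its mean squared gradient error is at least $2^{\Omega(R)}d/(n\epsilon)^2$ somewhere in $\Theta$. For any query budget polynomial in $R$, the hidden dataset of Algorithm 1 is accurate on all of $\Theta$ with only polynomial dependence on $R$.

## 7 CONCLUSIONS

For linear models, noise placed once in the data can protect $T$ exact adaptive gradients at essentially the cost of fresh noise. Small Gaussian displacements cannot do this, but widely scattered decoys can.

Our guarantees concern full gradients and use entries with offsets. They do not cover neural networks, objective values, or publication of the perturbed dataset. It remains open whether the factor $\sqrt R$ can be removed, and what the optimal error is without weights.

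## A DETAILS OF PROOF

We use three published results.

**(F1) Rational Bernstein inequality [18].** Let $g(v)=P(v)/\prod_{t=1}^k(v^2+a_t^2)$, where $\deg P\le2k$ and the $a_t>0$ may repeat. Then for real $v$,
$$|g'(v)|\le\sup_{\mathbb R}|g|\cdot\sum_t\frac{2a_t}{v^2+a_t^2}.$$

**(F2) Warren's bound, as stated in [20].** If $N\ge k$, then $N$ real polynomials of degree at most $D$ in $k$ variables take at most $(8eDN/k)^k$ sign patterns.

**(F3) Relative deviations [21].** Let a class of sets have growth function $\Pi$, and let $P_m$ be the empirical measure of $m$ independent samples from $P$. With probability at least $1-4\Pi(2m)e^{-m\zeta^2/4}$, every set $E$ in the class satisfies $P_m(E)\ge P(E)-\zeta\sqrt{P(E)}$. In particular $P_m(E)\ge(P(E)-\zeta^2)/2$.

### A.1 Theorem 1

Let $k=T-1$, $D=(0,\dots,0)$ and $D'=(0,\dots,0,1)$. The iterates determine $\hat L'(\theta_0),\dots,\hat L'(\theta_k)$. Put $a_j=(2j+1)^2\pi^2$. The expansion $\tanh(r/2)=\sum_{j\ge0}4r/(r^2+a_j)$ gives
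$$\frac{n\big(\hat L'(\theta)-\mu\theta-\hat L'(0)\big)}{2\theta}=\sum_i\sum_{j\ge0}\frac{\tilde x_i^2}{\theta^2\tilde x_i^2+a_j}.$$
Suppose that $\theta_1^2,\dots,\theta_k^2$ are distinct and nonzero. The divided difference of the right side at these values of $\theta^2$ equals $(-1)^{k-1}\sum_iF(\tilde x_i)$, where
$$F(x)=\sum_{j\ge0}\prod_{t=1}^k\frac{x^2}{\theta_t^2x^2+a_j}.$$
Thus the observer can compute $\sum_iF(\tilde x_i)$. The test reports $D'$ if the $\theta_t^2$ are distinct and nonzero and $\sum_iF(\tilde x_i)\ge F(1/2)$. Note that $F$ is nonnegative and increasing in $|x|$.

If $\frac1n\sum_i\tilde x_i^2<4$, then $0\le\hat L''<2$. The update map is then strictly increasing and 1-Lipschitz. Since $\theta_1=\frac\alpha{2n}\sum_i\tilde x_i\ne0$ almost surely, the iterates are strictly monotone and $|\theta_t|\le t|\theta_1|$.

Under $D'$, Markov's inequality shows that $\frac1n\sum_i\tilde x_i^2<4$ and $\tilde x_n\ge1/2$ with probability at least $1-5\sigma^2\ge0.99$. The test then reports $D'$.

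Under $D$, we have $\frac1n\sum_i\tilde x_i^2\le100\sigma^2$ with probability at least $0.99$. Then all $|\theta_t|\le1$, and comparing factors gives $F(x)\le(5x^2)^kF(1/2)$. Finally,
$$\mathbb E\sum_i(5\tilde x_i^2)^k\le n(5k\sigma^2)^k\le1/180 .$$
So the test reports $D'$ with probability at most $0.01+1/180<0.02$. ∎

### A.2 Lemma 1

We first control a sum of sigmoids as a function of the offset.

**Lemma 3.** *Let $f(b)=\sum_{t\le T}\alpha_ts_M(r_t+b)$ with real coefficients and $|r_t|\le B/4$. Put $H=\sup_{\mathbb R}|f|$ and $I=\int_{-B}^Bf^2$. Then:*

(a) $\sup|f^{(k)}|\le k!\,(MT/2)^kH$ *for all $k\ge1$.*

(b) $H\le2\int_{-B}^B|f'|$ *and* $H^2\le4MT\,I$.

(c) $\int_{\mathbb R}f(b)^2e^{2b/B}\,db\le10I$.

*Proof.* With $v=e^{Mb/2}$ and $a_t=e^{-Mr_t/2}$, we have $s_M(r_t+b)=a_t^2/(v^2+a_t^2)$. Hence (F1) gives
$$|f'(b)|\le\frac{MH}2\sum_t\operatorname{sech}\frac{M(r_t+b)}2 .\tag{4}$$
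The derivative $f^{(k)}$ is a bounded even rational function of $v$ with the same poles, each of order at most $k+1$. Applying (F1) repeatedly proves (a).

For $|b|\ge B/2$, integrating (4) shows that the total variation of $f$ from $b$ outward to infinity is at most
$$E(b)=2TH\,e^{-M|b|/4}\le H/8 .$$
Since $f(+\infty)=0$, we get $|f(B)|\le H/8$. Also, some $b^*\in[-B/2,B/2]$ has $|f(b^*)|\ge3H/4$. This proves the first part of (b). By (a), $|f|\ge H/2$ within distance $1/(2MT)$ of $b^*$, which proves the second.

For (c), the inequality $2/B\le M/4$ and part (b) give
$$\int_{|b|\ge B/2}E(b)^2e^{2|b|/B}\,db\le\frac{32T^2H^2}Me^{-MB/8}\le128T^3e^{-B/8}I\le I .$$
Consequently $\frac B2f(-\infty)^2\le2\int_{-B}^{-B/2}(f^2+E^2)\le4I$. The ranges $|b|\le B/2$, $b>B/2$ and $b<-B/2$ contribute at most $eI$, $I$ and $8I/e+2I$ to the integral in (c). The sum is below $10I$. ∎

Now fix $q\in\Theta^T$ and vectors $c_1,\dots,c_T\in\mathbb R^d$. Define
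$$f(z,b)=\sum_t\langle c_t,z\rangle\,s_M(\langle\theta_t,z\rangle+b),\qquad V(z)=\int f(z,b)^2e^{2b/B}\,db .$$
The function $f$ describes a linear combination of the answers. The next lemma shows that no such combination can isolate a record.

**Lemma 4.** *If $x\in\mathcal X$ and $V(x)=1$, then $\mathbb E_{z\sim\nu}\min\{1,V(z)\}\ge1/(128T)$.*

*Proof.* The function $s_M(b)e^{b/B}$ lies in $L^1\cap L^2$. By Plancherel's theorem in $b$, there is a positive measure $\varpi$, independent of $z$, such that
$$V(z)=\int|F_\omega(z)|^2\,d\varpi(\omega),\qquad F_\omega(z)=\sum_t\langle c_t,z\rangle\,e^{(i\omega-1/B)\langle\theta_t,z\rangle}.$$
Let $W_\omega$ be the complex span of these $T$ exponentials and their products with the corresponding $\langle c_t,z\rangle$. It contains $F_\omega$, has dimension at most $2T$, and is invariant under translations of $z$.

Let $\hat x$ be a unit vector parallel to $x$, and put $\Sigma=I_d-\hat x\hat x^\top/2$. Draw $g_0,\dots,g_{8T-1}$ independently from $\mathcal N(0,\Sigma/2)$. Let $y_j$ be the rounding of $g_j$ to the grid, and put $X_j=x+y_j-y_0$ for $j\ge1$.

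Fix $\omega$. Call an index $i$ *dominant* if some $\varphi\in W_\omega$ has $|\varphi(y_i)|^2>\sum_{j\ne i}|\varphi(y_j)|^2$. Consider the orthogonal projection of $\mathbb C^{8T}$ onto $\{(\varphi(y_j))_j:\varphi\in W_\omega\}$. Its trace is at most $2T$, and its diagonal entry at each dominant index exceeds $1/2$. So at most $4T$ indices are dominant.

By exchangeability, index $0$ is not dominant with probability at least $1/2$. In that case, taking $\varphi=F_\omega(x-y_0+\cdot)\in W_\omega$ gives
$$|F_\omega(x)|^2\le\sum_{j\ge1}|F_\omega(X_j)|^2 .$$
Integrating over $\omega$, we obtain
$$\frac12\le\mathbb E\int\min\Big\{|F_\omega(x)|^2,\sum_{j\ge1}|F_\omega(X_j)|^2\Big\}\,d\varpi\le\mathbb E\min\Big\{1,\sum_{j\ge1}V(X_j)\Big\}\le8T\,\mathbb E\min\{1,V(X_1)\}.$$

It remains to compare the law of $X_1$ with $\nu$. Since $x-y_0$ is a grid point, $X_1$ is the rounding of $x+g_1-y_0$. Condition on $g_0$ and use $\|y_0-g_0\|\le\sqrt d/(2Q)$ and $\Sigma/2\succeq I_d/4$. This shows that $x+g_1-y_0$ is within total variation distance $\sqrt d/Q$ of $x+g_1-g_0\sim\mathcal N(x,\Sigma)$. The density of $\mathcal N(x,\Sigma)$ with respect to $\mathcal N(0,I_d)$ is at most $\sqrt2e^{\|x\|^2}<4$. Therefore
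$$\frac1{16T}\le4\,\mathbb E_\nu\min\{1,V\}+\frac{\sqrt d}Q ,$$
and $Q\ge32T\sqrt d$ completes the proof. ∎

*Proof of Lemma 1.* **Step 1: a truncated second moment.** Suppose that $V(x)=1$ for some $x\in\mathcal X$. By the Gaussian tail bound and Markov's inequality, $z\sim\nu$ fails to be typical with probability at most
$$2Te^{-(B/4-R)^2/(2R^2)}+2d/Q^2\le1/(256T).$$
For typical $z$, apply Lemma 3 to $f(z,\cdot)$. If $H^2\le4MT$, then $\int_{-B}^B\min\{f^2,4MT\}\,db=I\ge V(z)/10$. Otherwise this integral is at least $4MT\,I/H^2\ge1$. Let $P$ be the law of $(z_j,b_j)$. Lemma 4 now gives
$$\mathbb E_P\big[\min\{f^2,4MT\}\,\mathbf 1_{\rm typical}\big]\ge\frac1{2B}\cdot\frac1{10}\cdot\frac1{256T}=\frac1{5120BT}.\tag{5}$$

**Step 2: uniformity.** Consider the sets $\{(z,b):z\text{ is typical for }q,\ |f(z,b)|>1\}$, over all $q$ and all $(c_t)$. Use the $2dT$ parameters $c_{t,k}$ and $v_{t,k}=e^{M\theta_{t,k}/Q}$.

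For a grid point with $\|z\|_\infty\le Q$, the quantity $e^{M\langle\theta_t,z\rangle}=\prod_kv_{t,k}^{Qz_k}$ is a ratio of monomials of degree at most $dQ^2$. After clearing positive denominators, membership of $(z,b)$ is decided by the signs of $2T+2$ polynomials of degree at most $TdQ^2+1$. Other grid points belong to none of the sets. By (F2), $\log\Pi(2m)\le CdT\log(mQ)$.

Apply (F3) with $\zeta^2=1/(40960MBT^2)$. By (1), the failure probability is at most $\delta/4$ when $C_0$ is large enough. Rescaling $(c_t)$ shows that the class contains $\{\text{typical},\ f^2>y\}$ for every $y>0$. Integrate the conclusion of (F3) over $0<y<4MT$ and use (5). By homogeneity,
$$\frac1m\sum_{j:\ z_j\text{ typical}}f(z_j,b_j)^2\ge\frac{V(x)}{20480BT}\tag{6}$$
holds simultaneously for all $q$, all $(c_t)$ and all $x\in\mathcal X$.

**Step 3: duality.** Admissibility, Cauchy–Schwarz and $2/B\le1/R$ give
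$$\Big|\sum_t\langle c_t,S(\theta_t)\rangle\Big|=\Big|\int\big(f(x,b)-f(x',b)\big)\rho(b)\,db\Big|\le\Delta\big(\sqrt{V(x)}+\sqrt{V(x')}\big).$$
By (6), the linear functional $(c_t)\mapsto\sum_t\langle c_t,S(\theta_t)\rangle$ factors through the vector $(f(z_j,b_j))_{j\text{ typical}}$, with norm at most $C\Delta\sqrt{BT/m}$. It therefore equals $\sum_ju_jf(z_j,b_j)$ for some $u$ of at most that norm, supported on the typical indices. Comparing the coefficients of each $c_t$ proves the lemma. ∎

### A.3 Lemma 2

Condition on the analyst's coins. For real $h$, let $Y_h(\xi)$ be the answers obtained from the oracle $A(\cdot,\xi)+hS$.

**Finitely many possible queries.** First suppose that each query rule takes finitely many values. Partition $\mathcal G$ into sets $\mathcal G_q$ according to the query sequence $q$ produced when $h=0$. Write $J_h=J_h^q$ on $\mathcal G_q$.

By condition 1 and induction on the rounds, $Y_h(\Phi_h^q\xi)=Y_0(\xi)$ for $\xi\in\mathcal G_q$. In particular the images $\Phi^q_h(\mathcal G_q)$ are disjoint, because they produce different query sequences under oracle $h$. Changing variables on each piece gives, for every measurable $\varphi\ge0$,
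$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\varphi(Y_0)\,J_h\big]\le\mathbb E\,\varphi(Y_h).\tag{7}$$

Since $J_0=1$ and $\lambda\ge1$, convexity at the points $-\lambda,0,1$ yields
$$\lambda\log J_1+\log J_{-\lambda}\ge-\tfrac12\lambda(\lambda+1)K\ge-\log(4/\delta).$$
Thus $J_1<e^{-\epsilon}$ implies $J_{-\lambda}>4/\delta$. By (7) with $h=-\lambda$ and $\varphi=1$, this occurs on a subset of $\mathcal G$ of probability at most $\delta/4$. On the rest of $\mathcal G$, apply (7) with $h=1$. For $0\le\varphi\le1$ we obtain
$$\mathbb E\,\varphi(Y_0)\le e^\epsilon\,\mathbb E\,\varphi(Y_1)+\gamma+\delta/4 .\tag{8}$$

**General analysts.** We construct a sequence of finite-valued analysts whose answers converge in probability to the true answers, for both $h=0$ and $h=1$. Suppose this has been done for the rounds before $t$, and fix $\zeta>0$.

By Lusin's theorem, the $t$-th query rule is continuous on a compact set of histories that has probability at least $1-\zeta$ under both oracles. Replace the rule by its value at the nearest point of a sufficiently fine finite net of that set. By uniform continuity, far enough along the sequence the new query is within $\zeta$ of the true one with probability at least $1-2\zeta$.

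Let $\zeta$ tend to zero slowly along the sequence. The oracles are continuous in $\theta$, so the $t$-th answers converge in probability, completing the induction. Inequality (8) passes to the limit for continuous $\varphi$. It extends to indicators of Borel sets by regularity of measures. ∎

### A.4 Theorem 2

**Privacy.** Let the datasets differ in $x$ and $x'$. Condition on pairs $(z_j,b_j)$ for which Lemma 1 holds. Let $\xi=w$, and let $A(\theta,w)=n\nabla(\hat L-\Omega)(\theta)$ for the first dataset. The second dataset gives $A+S$, with $S$ as in (2). The weights enter $A$ through
$$-\sum_jw_j\,s_M(\langle\theta,z_j\rangle+b_j)\,z_j .$$

For each $q$, take $u$ from Lemma 1 and put $\Phi^q_hw=w+hu$. Condition 1 of Lemma 2 holds with $\mathcal G=\mathbb R^m$. Whatever the mean of the weights,
$$\frac{d^2}{dh^2}\log J_h^q=-\frac{\|u\|^2}{\tau^2}\ge-K$$
when $C_1$ is large enough. Lemma 2 and the failure probability of Lemma 1 give $(\epsilon,\delta)$-privacy.

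**Error.** Let $Z$ be the matrix with rows $z_j$. Since $m\ge d$, the standard Gaussian matrix bounds give $\mathbb E\|Z\|_F^2\le Cmd$ and $\mathbb E\|Z\|_{\rm op}^2\le Cm$. Rounding changes either norm by at most $\sqrt m$.

The function $s_M$ is an average of indicators of half-lines. Hence
$$n\eta\le\max_E\Big\|\sum_{j\in E}w_jz_j\Big\|,$$
where $E$ ranges over the index sets cut from the points $(z_j,b_j)$ by halfspaces of $\mathbb R^{d+1}$. There are at most $(m+1)^{d+2}$ such sets.

Given the pairs $(z_j,b_j)$, each norm has mean at most $\tau\|Z\|_F$ and is a $\tau\|Z\|_{\rm op}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a union bound give $\mathbb E(n\eta)^2\le C\tau^2md\log m$. Substituting (1) proves the bound.

After adding $w_0=\tau\sqrt{2\log(mn)}$, each weight is nonpositive with probability at most $1/(mn)$. The quantity $n\eta$ grows by at most $w_0\sqrt m\,\|Z\|_{\rm op}$, whose mean square is at most $C\tau^2m^2\log(mn)$. ∎

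### A.5 Theorem 3

Here the weights are fixed, so we imitate a change of weights by moving offsets.

Put $\Lambda=36BT^3$ and $N=pn/(2m)$. For any prescribed constant $C'$, a large enough $C_2$ ensures
$$N\ge C'B\Lambda^2\log\frac{mB\Lambda}\delta,\qquad N\ge C'\,\frac{\Lambda^6BT\log(4/\delta)}{m\epsilon^2}.\tag{9}$$

**Conditioning.** Draw auxiliary offsets $b_j$ as in Algorithm 1, for the analysis only. Condition on the pairs $(z_j,b_j)$, on which users replace their records, and on the indices they choose. Let $N_j$ be the number of users who choose $j$. Except with probability $\delta/2$, Lemma 1 holds and all $N_j\ge N$, the latter by Chernoff's bound.

If the differing record is replaced, the two views have the same law. Otherwise the oracles are $A$ and $A+S$, defined as in A.4. The remaining randomness $\xi=(\xi_{jl})$ consists of independent uniform points of $(-2B,2B)$. It enters $A$ through
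$$-2\sum_jz_j\sum_{l\le N_j}s_2(\langle\theta,z_j\rangle+\xi_{jl}).$$

Divide $(-2B,2B)$ into $k=\lceil CB\Lambda^2\rceil$ equal cells. Let $\mathcal G$ be the event that, for every $j$, every cell contains at least $2N_j/(3k)$ of the points $\xi_{jl}$. This event does not depend on the queries. By Chernoff's bound and (9), it fails with probability at most $mk\,e^{-N/(18k)}\le\delta/4$.

**One block.** Fix $q$, take $u$ from Lemma 1, and fix $j$ with $u_j\ne0$. Then $z_j$ is typical. Write $\xi_l$ for $\xi_{jl}$.

Let $\chi$ be a smooth $[0,1]$-valued function that equals $1$ on $[-B,B]$, vanishes outside $[-B-1,B+1]$, and satisfies $|\chi'|,|\chi''|\le C$. Equip the span of the functions $s_2(\langle\theta_t,z_j\rangle+\cdot)$ with
$$\|f\|_*^2=\frac1{4B}\int\chi\,(f')^2 .$$
Lemma 3(b) gives $\sup|f|\le6B\|f\|_*$, so this is a Euclidean norm. Let $\mathbf f$ be the vector formed by an orthonormal basis. By Lemma 3(a), $\|\mathbf f^{(i)}(b)\|\le\Lambda$ for $0\le i\le3$ and all $b$. Define
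$$\Gamma(\xi)=\frac1{N_j}\sum_l\chi(\xi_l)\,\mathbf f'(\xi_l)\mathbf f'(\xi_l)^\top .$$
If $\|f\|_*=1$, then $\chi(f')^2$ has mean $1$ on $(-2B,2B)$ and is $C\Lambda^2$-Lipschitz. By the choice of $k$, it oscillates by at most $1/4$ on each cell. Hence $\Gamma\succeq\frac23\cdot\frac34I=\frac12I$ on $\mathcal G$.

On the open set where $\Gamma\succ I/4$, define
$$a=\tfrac12u_j\mathbf f(b_j),\qquad y=\Gamma^{-1}a,\qquad v_l(\xi)=\frac{\chi(\xi_l)}{N_j}\langle\mathbf f'(\xi_l),y\rangle .$$
Along the flow $d\xi/dh=v(\xi)$, the vector $\sum_l\mathbf f(\xi_l)$ has derivative $\Gamma y=a$. Thus the contribution of block $j$ to $A(\theta_t,\xi)$ has derivative
$$-u_j\,s_2(\langle\theta_t,z_j\rangle+b_j)\,z_j .$$
Let $\Phi_h^q$ run these flows in all blocks, leaving fixed those with $u_j=0$. By Lemma 1, condition 1 of Lemma 2 holds for as long as the flows exist.

**Estimates.** We have $\|a\|\le\Lambda|u_j|$ and $N_j\ge\Lambda^2$. All first and second partial derivatives of $\Gamma$ have norm at most $C\Lambda^2/N_j$. Hence those of $y$ have norm at most $C\Lambda^2\|a\|/N_j$. Differentiating $v_l$ gives
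$$|v_l|,\ |\partial_l^2v_l|\le\frac{C\Lambda\|a\|}{N_j},\qquad|\partial_i\partial_lv_l|\le\frac{C\Lambda^3\|a\|}{N_j^2}\quad(i\ne l).$$
It follows that $|\partial_i\operatorname{div}v|\le C\Lambda^3\|a\|/N_j$ for every $i$. Along the flow, therefore,
$$\Big\|\frac{d\Gamma}{dh}\Big\|\le\frac{C\Lambda^4|u_j|}N,\qquad\Big|\frac d{dh}\operatorname{div}v\Big|\le\frac{C\Lambda^6u_j^2}N .\tag{10}$$

Lemma 1 and the second inequality of (9) give $C\Lambda^6\|u\|^2/N\le K$. Since $\lambda^2K=\log(4/\delta)$, the change in $\Gamma$ during time $\lambda$ is at most $C\Lambda\sqrt{\log(4/\delta)/N}$. By the first inequality of (9), this is below $1/8$.

So the flows started in $\mathcal G$ exist for $|h|\le\lambda$. They stay in $(-2B,2B)$ because $\chi$ vanishes near the endpoints. As flows of smooth vector fields, they are injective and $C^1$ on a neighborhood of $\mathcal G$.

The density of $\xi$ is constant. By Liouville's formula, $\frac d{dh}\log J_h^q$ is the sum over blocks of $\operatorname{div}v$. Summing (10) gives $|\frac{d^2}{dh^2}\log J^q_h|\le K$, which is condition 2. Lemma 2 with $\gamma=\delta/4$ completes the privacy proof.

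**Error.** Counting both the removed and the inserted records,
$$n\eta\le\sum_jN_j+2\|Z\|_{\rm op}\Big(\sum_jN_j^2\Big)^{1/2}.$$
The counts are independent of $Z$, and $\mathbb E\sum_jN_j^2\le2(pn)^2/m$ because $pn\ge m$. Together with $\mathbb E\|Z\|_{\rm op}^2\le Cm$, this gives $\mathbb E\,\eta^2\le Cp^2$. ∎

### A.6 Theorem 4

The step $v_t=\theta_{t+1}-\theta_t$ minimizes $\langle\nabla\hat L(\theta_t),v\rangle+\beta\|v\|^2$ over feasible $v$. By smoothness and two applications of Young's inequality, every feasible $v$ satisfies
$$\begin{aligned}L(\theta_{t+1})-L(\theta_t)&\le\langle\nabla\hat L(\theta_t),v_t\rangle+\beta\|v_t\|^2+\frac{\eta^2}{2\beta}\\&\le\langle\nabla L(\theta_t),v\rangle+2\beta\|v\|^2+\frac{3\eta^2}{4\beta}.\end{aligned}$$
By (3),
$$L(\theta_{t+1})-L^*\le\Big(1-\frac\mu{4\beta}\Big)\big(L(\theta_t)-L^*\big)+\frac{3\eta^2}{4\beta}.$$
Iterating and taking expectations proves the bound. The remaining claims follow from Theorem 2. ∎

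### A.7 Corollary 1

Extend $\psi_0'$ to be constant on $(-\infty,-R]$, linear down to zero on $[R,R+1]$, and zero afterwards. With $\rho(b)=\psi_0''(-b)$, defined almost everywhere,
$$\psi_0'(r)=-\int\mathbf 1[r+b<0]\,\rho(b)\,db .$$
Define $\psi'$ by replacing the indicator with $s_M(r+b)$. The function $\rho$ is supported in $[-2R,2R]$ and $\int\rho^2\le2R\beta_0^2+G^2$, which gives the stated $\Delta$. The approximation bound follows from $|\rho|\le\max(\beta_0,G)$ and $\int|s_M-\mathbf 1_{(-\infty,0)}|=2\log2/M$. Theorem 2 with $M=n$ gives the last claim. ∎

### A.8 Theorem 5

The regularizer is public, so assume $\Omega=0$. Let $\kappa=\lceil\sqrt k\rceil$, $d'=d-k-1\ge d/2$ and $g=\lfloor1/\epsilon\rfloor$. For each $a\in\{0,1\}^k$, independently choose a uniform sign vector $\varsigma_a\in\{\pm1\}^{d'}$. The dataset contains $g$ copies of each record
$$\Big(\frac a{2\kappa},\ \frac12,\ \frac{\varsigma_{a,i}\,e_i}2\Big)\in\mathcal X,\qquad a\in\{0,1\}^k,\quad i\le d',$$
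and is padded with zero records. The $T$ queries are
$$\theta_{v,r}=\big(8\kappa v,\ 4-8r,\ 0\big),\qquad v\in\{0,1\}^k,\quad r\in\{0,\dots,k+1\}.$$
They have norm at most $20k$. The last $d'$ coordinates of $\nabla L(\theta_{v,r})$ equal
$$-\frac g{2n}\sum_as_4\big(\langle a,v\rangle-r+\tfrac12\big)\,\varsigma_a .$$

Consider the matrix with entries $s_4(j-r-\frac12)-s_4(j-r+\frac12)$ for $0\le j,r\le k$. It is nonnegative, its row sums are at most $1$, and its diagonal entries equal $\tanh1>3/4$. Its inverse therefore has $\ell_\infty$ operator norm at most $2$. So there are coefficients $\gamma_r$ with
$$\sum_{r=0}^{k+1}\gamma_r\,s_4\big(j-r+\tfrac12\big)=(-1)^j\quad(0\le j\le k),\qquad\sum_r|\gamma_r|\le4(k+1).$$

Suppose that every estimate has mean squared error at most $\zeta^2$ on every dataset. Combining the estimates with the coefficients $\gamma_r$ recovers each Hadamard coefficient $\sum_a(-1)^{\langle a,v\rangle}\varsigma_a$ with mean squared error at most $(8(k+1)n\zeta/g)^2$. By Parseval's identity, inverting the transform gives estimates $\hat\varsigma_a$ with
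$$\mathbb E\sum_a\|\hat\varsigma_a-\varsigma_a\|^2\le\big(8(k+1)n\zeta/g\big)^2 .$$

Flipping one sign changes $g$ records. By group privacy, the estimates are $(1,e/100)$-DP with respect to such a flip. Each sign is therefore guessed incorrectly with probability at least $(1-e/100)/(1+e)>1/4$, and the left side is at least $d'2^k/4$. Since $g\ge1/(2\epsilon)$ and $T=(k+2)2^k$, we conclude that $\zeta^2\ge c\,dT/(k^3n^2\epsilon^2)$. ∎
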